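\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}_L}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\sinc}{\operatorname{sinc}}

\begin{document}

\title{The High-SNR Gap to Capacity of Probabilistic Amplitude Shaping: An Exact Converse for at Least Half a Parity Bit per Symbol}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Probabilistic amplitude shaping (PAS) leaves the amplitudes uncoded and places all parity in the signs. We ask how close this architecture can come to the Shannon capacity of the real Gaussian channel when the number, positions and probabilities of the signal points are all free. For a redundancy of $r\geq 1/2$ bit per symbol, we determine the high-SNR limit of the smallest possible gap. It is the capacity of the mod-$\Delta$ Gaussian channel, where $\Delta$ is the spacing at which an equispaced constellation has equivocation $r$. When every sign may be a parity bit, the limit is $1.39\times10^{-4}$ bit. Equispaced points with Maxwell--Boltzmann probabilities attain the limit, and every family of inputs that attains it becomes locally equispaced. Geometric shaping therefore adds nothing in this regime. The converse rests on a sharp inequality between the entropy of a discrete input on a circle and the entropy of the noisy output. For $r<1/2$ bit we do not determine the limit exactly, but we give bounds whose difference vanishes as $r\to0$.
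\end{abstract}

\section{Introduction}
Probabilistic amplitude shaping (PAS)~\cite{BSS} divides the work of a transmitter between two blocks. A shaper selects the amplitudes, and a systematic forward error correction (FEC) encoder puts its parity bits on the signs. G\"ultekin, Alvarado and Willems~\cite{GAW} formalized this structure as \emph{sign-coding}. They showed that if a fraction $\gamma$ of the signs carries data, reliable communication is possible when the equivocation $H(X|Y)$ is at most $1-\gamma$ bit. For a fixed amplitude shift keying (ASK) alphabet, PAS thus reaches the capacity \emph{of that alphabet} once the signal-to-noise ratio (SNR) is large enough.

The Shannon capacity of the additive white Gaussian noise (AWGN) channel is a different target. To approach it, the constellation must become dense. A dense constellation has a large equivocation, whereas the signs supply at most one parity bit per symbol. This raises the question of the best rate that a given parity budget allows. One may move the points, add many points of small probability, or depart from the Maxwell--Boltzmann (MB) distribution. The resulting optimization is nonconvex and has unbounded dimension.

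We solve this problem in the high-SNR limit for every budget of at least half a bit per symbol. The smallest gap to capacity converges to an explicit positive constant, and ordinary ASK with MB probabilities attains it. The converse covers all one-dimensional constellations, all linear or nonlinear sign encoders, and all decoders. Its structural assumption is that the amplitudes are uncoded, in the sense that the rate loss of the shaper vanishes.

Section~\ref{sec:related} reviews earlier work and describes what is new. Section~\ref{sec:prelim} collects the tools, and Section~\ref{sec:setup} defines the coding problem. The results are stated in Section~\ref{sec:results}, and Section~\ref{sec:conc} concludes. The proofs are in the appendices.

\section{Related Work and Our Contribution}\label{sec:related}
\subsection{Notation}
Logarithms are natural, and information is in nats unless bits are indicated. We write $H$ for entropy and $h$ for differential entropy. The standard Gaussian density is $\varphi$, and $Z$ has this density. The circle of length $L$ is $\T=\R/L\Z$. Functions and measures on $\T$ are identified with periodic ones on $\R$, and $\av{u}$ is the average of $u$ over a period. We use $\widehat G(k)=\int G(x)e^{-ikx}dx$, $\sinc x=\sin(\pi x)/(\pi x)$, and $x_+=\max\{x,0\}$.

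\subsection{Probabilistic Amplitude Shaping: Achievable Rates}
Achievability theorems for PAS were given in~\cite{Boc,Amjad,GAW}. They take the constellation as given. MB signaling on a lattice was studied in~\cite{KP}, and it approaches the AWGN capacity as the lattice becomes fine~\cite{LB}. The role of the mod-$\Delta$ channel in the loss of a lattice constellation is known from~\cite{FTC}. The division of redundancy between shaping and coding has been examined numerically for ASK~\cite{WFH,GFAW}, and so has the joint optimization of positions and probabilities, e.g., in~\cite{AH}. These works do not give a converse over all constellations at a fixed redundancy.

\subsection{Converses for Discrete Inputs}
Calmon, Polyanskiy and Wu~\cite{CPW} proved that, at a fixed SNR, inputs of bounded entropy stay a positive distance below capacity. Girish, Shamai and Telatar studied the entropy-constrained capacity at a fixed entropy, for low SNR~\cite{GST1} and for high SNR~\cite{GST2}. In the latter regime, the equivocation tends to zero with an exponent set by the minimum distance~\cite{ABAK,GST2}, and a discrete Gaussian has the best exponent.

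Sign-coding leads to a different regime. The input entropy grows with the SNR and exceeds the capacity by a constant. Neighboring points remain a few noise standard deviations apart, so the minimum distance does not determine the performance.

\subsection{Our Contribution}
The main new result is Theorem~\ref{thm:circle}, a sharp bound on the output entropy of a noisy circle in terms of the \emph{entropy} of its input. To our knowledge, the converses derived from it are the first exact ones for PAS over arbitrary constellations. The matching achievability is a short consequence of~\cite{GAW} and standard arguments.

We use three ideas from elsewhere. The first is the linear programming bound of Cohn and Kumar~\cite[Sec.~9]{CK} for Gaussian pair energies on the line. The second is the band-limited majorant of the Gaussian due to Carneiro, Littmann and Vaaler~\cite{CLV}. The third is the optimality of equispaced nodes when their \emph{number} is given, from the theory of quadrature formulas for variation-diminishing kernels~\cite{Hoa,Bab}. Lemma~\ref{lem:card} and its zero-counting proof belong to that theory, and we do not claim them as new. A related problem for periodic Gaussian sums is treated in~\cite{FS}.

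None of these tools suffices alone. Output entropy is not a pair energy, and an entropy constraint does not limit the number of points. Our proof splits the entropy functional into a quadratic part and a convex remainder. The quadratic part penalizes unequal probabilities strongly enough to pay for counting points in the remainder.

\section{Preliminaries}\label{sec:prelim}
\subsection{The AWGN Channel and the Mod-$\Delta$ Channel}
The channel is $Y=X+Z$ with $Z$ independent of $X$ and $E[X^2]\leq P$. Its capacity is $C(P)=\frac12\ln(1+P)$. For $\Delta>0$, put $K=2\pi/\Delta$, $q=e^{-K^2/2}$, and
\begin{equation}
\theta_\Delta(y)=\Delta\sum_{j\in\Z}\varphi(y-j\Delta)=1+2\sum_{n\geq1}q^{n^2}\cos(nKy).
\end{equation}
Thus $\theta_\Delta/\Delta$ is the density of $Z\bmod\Delta$. We drop the subscript when it is clear.

\begin{definition}[Gap, redundancy and slope of a spacing]
\begin{align}
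g(\Delta)&=\av{\theta\ln\theta}=\ln\Delta-h(Z\bmod\Delta),\\
\rho(\Delta)&=h(Z)-h(Z\bmod\Delta)=h(Z)-\ln\Delta+g(\Delta),\label{eq:rho}\\
\lambda(\Delta)&=\av{\theta'^2/\theta}.
\end{align}
\end{definition}
The number $g(\Delta)$ is the capacity of the mod-$\Delta$ Gaussian channel. We set $\Delta_*=2\pi/\sqrt{4.5}\approx2.962$.

\begin{lemma}[Properties of equispaced constellations]\label{lem:theta}\leavevmode
\begin{itemize}
\item[$P_1$:] If $\Phi$ is $C^2$ on the range of $\theta$, then $\Delta\frac{d}{d\Delta}\av{\Phi(\theta_\Delta)}=\av{\Phi''(\theta)\theta'^2}$.
\item[$P_2$:] We have $0<\lambda<1$, and $\rho$ is a decreasing bijection of $(0,\infty)$. As $\Delta\to\infty$, $\rho(\Delta)\leq e^{-(1+o(1))\Delta^2/8}$.
\item[$P_3$:] Every input supported on a translate of $\Delta\Z$ has $H(X|Y)\leq\rho(\Delta)$.
\item[$P_4$:] If $\Delta\leq\Delta_*$, then $q\leq0.1054$, $\theta\geq1-2q$, $g=q^2+O(q^4)$, and
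\begin{equation}
g\leq1.023q^2\leq0.0114,\qquad 2K^2q^2\leq\lambda\leq\frac{2K^2q^2}{1-q^2}\leq0.1012,\qquad\lambda\rho\leq0.0506.
\end{equation}
Moreover, $\rho(\Delta_*)<\frac12\ln2$.
\end{itemize}
\end{lemma}
We write $\Delta_r$ for the solution of $\rho(\Delta)=r$. By $P_2$ and $P_4$, $\Delta_r<\Delta_*$ whenever $r$ is at least half a bit.

\subsection{Zeros and Majorants}
We use the variation-diminishing theorem for the heat equation on a circle~\cite{Sturm,Polya,Ang} in the following form. Let $u\neq0$ be a finite signed measure, or a continuous function, on $\T$. Suppose that $\T$ can be cut into $2j$ arcs, on each of which $u$ has one sign. Then $\varphi*u$ has at most $2j$ zeros on $\T$, counted with multiplicity.

\begin{lemma}[Band-limited majorant]\label{lem:maj}
Let $G$ be a positive multiple of $e^{-\alpha x^2/\Delta^2}$, $\alpha>0$, and define
\begin{equation}
\overline G(x)=\sum_{n\in\Z}\big(G(n\Delta)+(x-n\Delta)G'(n\Delta)\big)\sinc^2(x/\Delta-n).
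\end{equation}
Then $\overline G\geq G$ and $\overline G(x)=O(x^{-2})$. The Fourier transform of $\overline G$ is even and vanishes for $|k|\geq K$. At $k=K-v\in[0,K]$, it equals
\begin{equation}\label{eq:ft}
\sum_{j\in\Z}(j+1)\widehat G(k+jK)=\sum_{n\geq1}n\big(\widehat G(nK-v)-\widehat G(nK+v)\big)\geq0.
\end{equation}
If $\alpha\leq2\pi^2/3$, then also
\begin{equation}\label{eq:upper}
\overline G(x)-G(x)\leq\sinc^2(x/\Delta)\sum_{n\in\Z}\big(G(n\Delta)+n\Delta G'(n\Delta)\big),
\end{equation}
with equality exactly on $\Delta\Z\setminus\{0\}$.
\end{lemma}
The majorant and its transform are from~\cite{CLV}, and \eqref{eq:upper} yields an auxiliary function of the kind used in~\cite{CK}. Both lemmas are proved in Appendix~\ref{app:lemmas}.

\section{Sign-Coding with Arbitrary Constellations}\label{sec:setup}
We adopt the structure of~\cite[Def.~2]{GAW} and remove the restriction to ASK.

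\begin{definition}[Sign-code]
A sign-code of length $n$ has independent uniform messages $m_a\in\{1,\dots,M_a\}$ and $m_s\in\{-1,+1\}^{n_1}$. The shaper maps $m_a$ injectively to an amplitude sequence in $[0,\infty)^n$. The first $n_1$ signs are $m_s$. The remaining signs are an arbitrary function of $(m_a,m_s)$, and the decoder is arbitrary. The rate is $(\ln M_a+n_1\ln2)/n$. The \emph{rate loss} is $H(\bar A)-\frac1n\ln M_a$, where $\bar A$ is the transmitted amplitude at a uniformly chosen position.
\end{definition}

\begin{definition}[Sign-coding capacity]
For $0\leq\gamma<1$, $C_\gamma(P)$ is the supremum of the limiting rates of sequences of sign-codes with $n\to\infty$, $n_1\geq\gamma n$, average power at most $P$, vanishing rate loss, and vanishing error probability. It is zero if there is no such sequence.
\end{definition}

Vanishing rate loss makes precise the requirement of~\cite{GAW} that the amplitudes carry no error-correcting redundancy. It holds for typical-set, constant composition and sphere shaping. Without a condition of this kind, the shaper could itself be a channel code.

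The corresponding single-letter quantity is
\begin{equation}
C(P,r)=\sup\big\{I(X;Y): X\text{ has finite support in }\R,\ E[X^2]\leq P,\ H(X|Y)\leq r\big\}.
\end{equation}

\section{The Gap to Capacity of Sign-Coding}\label{sec:results}
Theorem~\ref{thm:circle} is proved in Appendix~\ref{app:circle}, and the other theorems in Appendix~\ref{app:line}.

\subsection{An Entropy Inequality on the Circle}
\begin{theorem}[Largest output entropy]\label{thm:circle}
Let $L>0$ and $0<\Delta\leq\Delta_*$. Let $X$ be a discrete random variable on $\T$ with finite entropy, and let $Y=(X+Z)\bmod L$. Then
\begin{equation}\label{eq:circle}
\ln L-h(Y)\geq g(\Delta)+\lambda(\Delta)\big(\ln(L/\Delta)-H(X)\big).
\end{equation}
For $X$ of finite support, equality holds if and only if $L/\Delta$ is an integer and $X$ is uniform on $L/\Delta$ equispaced points.
\end{theorem}

In particular, if $N\geq L/\Delta_*$, then $N$ equiprobable equispaced points maximize $h(Y)$ among all inputs with $H(X)\leq\ln N$, however many points those inputs use.

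\subsection{Redundancy of at Least Half a Bit}
\begin{theorem}[Gap at a given redundancy]\label{thm:gap}
If $r\geq\frac12\ln2$, then
\begin{equation}
\lim_{P\to\infty}\big(C(P)-C(P,r)\big)=g(\Delta_r).
\end{equation}
More precisely, for $\Delta\leq\Delta_*$ and $P\geq8$, every discrete $X$ with finite entropy and $E[X^2]\leq P$ satisfies
\begin{equation}\label{eq:line}
I(X;Y)\leq C(P)-g(\Delta)+\frac{\lambda(\Delta)}{1-\lambda(\Delta)}\big(H(X|Y)-\rho(\Delta)\big)+O\big(P^{-1/3}\ln P\big),
\end{equation}
with an absolute implied constant.
\end{theorem}

\begin{theorem}[Gap of sign-coding]\label{thm:sign}
If $0\leq\gamma\leq\frac12$ and $r=(1-\gamma)\ln2$, then
\begin{equation}
\lim_{P\to\infty}\big(C(P)-C_\gamma(P)\big)=g(\Delta_r).
\end{equation}
The limit is attained by ASK with MB amplitudes and symbol-metric decoding.
\end{theorem}

Theorem~\ref{thm:sign} says that joint geometric and probabilistic shaping cannot improve on ordinary PAS in this limit. The converse also applies to bit-metric decoding, although we claim achievability only for symbol-metric decoding.

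\begin{example}
Table~\ref{tab:gap} evaluates the limit from the series \eqref{eq:series}. With $\gamma=0$, the best sign-code falls short of the Shannon capacity by $0.00084$~dB. Halving the parity budget multiplies the loss by more than $100$. Indeed, \eqref{eq:rho} gives $K^2=(2\pi/e)e^{2r-2g}$ at $\Delta=\Delta_r$, so that by $P_4$,
\begin{equation}
g(\Delta_r)\sim\exp\Big(-\frac{2\pi}{e}e^{2r}\Big),\qquad r\to\infty.
\end{equation}
\end{example}

\begin{table}[h]
\caption{High-SNR gap of the best sign-code. The noise variance is one.}\label{tab:gap}
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{c|c|c|c|c}
$\gamma$ & Parity (bit/1D) & $\Delta_r$ & Gap (bit/1D) & Gap (dB)\\\hline
$0$ & $1$ & $2.067$ & $1.39\times10^{-4}$ & $0.00084$\\
$1/4$ & $3/4$ & $2.461$ & $2.13\times10^{-3}$ & $0.0128$\\
$1/3$ & $2/3$ & $2.611$ & $4.42\times10^{-3}$ & $0.0266$\\
$1/2$ & $1/2$ & $2.954$ & $1.57\times10^{-2}$ & $0.0948$
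\end{tabular}
\end{table}

\begin{theorem}[Equal spacing is necessary]\label{thm:rigid}
Let $r\geq\frac12\ln2$. Let $X_P$ be admissible for $C(P,r)$, with mass function $p_P$, and suppose that $C(P)-I(X_P;X_P+Z)\to g(\Delta_r)$ as $P\to\infty$. Then, for every continuous function $\xi$ with compact support,
\begin{equation}
\sum_x\frac{p_P(x)}{p_P(X_P)}\,\xi(x-X_P)\longrightarrow\sum_{j\in\Z}\xi(j\Delta_r)\qquad\text{in probability}.
\end{equation}
\end{theorem}

Seen from the transmitted point, every asymptotically optimal constellation therefore looks like ASK with spacing $\Delta_r$ and locally constant probabilities.

\begin{remark}[Entropy-constrained capacity]
Let $C_H(t,P)$ be the largest $I(X;Y)$ subject to $E[X^2]\leq P$ and $H(X)\leq t$, as in~\cite{GST1,GST2}. Fix $\delta\geq\frac12\ln2$ and put $\Delta=\sqrt{2\pi e}\,e^{-\delta}$, which is less than $\Delta_*$. Then
\begin{equation}
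C(P)-C_H\big(C(P)+\delta,P\big)\longrightarrow g(\Delta).
\end{equation}
For the converse, substitute $H(X|Y)\leq C(P)+\delta-I(X;Y)$ and $\rho=\delta+g$ in \eqref{eq:line}. For achievability, use the inputs of \eqref{eq:ach} with a spacing $\Delta'>\Delta$ and let $\Delta'\downarrow\Delta$. Their entropy is at most $\frac12\ln(2\pi e(P+\Delta'^2/12))-\ln\Delta'$, which is below $C(P)+\delta$ for large $P$.
\end{remark}

\subsection{Small Redundancy}
\begin{theorem}[Vanishing redundancy]\label{thm:small}
For every $r>0$, $\limsup_{P\to\infty}(C(P)-C(P,r))\leq g(\Delta_r)$. As $r\to0$, the upper and lower limits over $P\to\infty$ both equal
\begin{equation}\label{eq:loglog}
\frac12\ln\Big(\frac{4}{\pi e}\ln\frac1r\Big)+o(1).
\end{equation}
The same statements hold for $C_\gamma(P)$ with $r=(1-\gamma)\ln2$.
\end{theorem}

\section{Conclusions}\label{sec:conc}
Confining the parity to the signs has a positive cost on the AWGN channel, and the cost persists at high SNR. For at least half a parity bit per symbol, we computed its limit and showed that only locally equispaced constellations attain it. We expect the formula $g(\Delta_r)$ to hold for all $r>0$. Our proof does not show this, because the quadratic part of the entropy no longer dominates when the constellation is sparse. The exact gap at finite SNR also remains open.

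\appendices
\section{Proofs of Lemmas~\ref{lem:theta} and~\ref{lem:maj}}\label{app:lemmas}
\subsection{Proof of Lemma~\ref{lem:theta}}
$P_1$: The function $u\mapsto\theta_\Delta(\Delta u)$ is the heat kernel of variance $\Delta^{-2}$ on the unit circle. Differentiate in the variance, use the heat equation, and integrate by parts.

$P_2$: We have $(\theta'/\theta)(Z)=-E[Z\mid Z\bmod\Delta]$. Since $Z\bmod\Delta$ does not determine $Z$, it follows that $0<\lambda<E[Z^2]=1$. By $P_1$, $\Delta\rho'(\Delta)=\lambda-1<0$. By \eqref{eq:rho}, $\rho\to\infty$ as $\Delta\to0$. If $N$ is the integer nearest to $Z/\Delta$, then
\[
0\leq\rho=H(N\mid Z\bmod\Delta)\leq H(N)=e^{-(1+o(1))\Delta^2/8}.
\]

$P_3$: Bound $H(X|Y)$ by the cross-entropy with the auxiliary posterior $\varphi(y-x)/\sum_{x'}\varphi(y-x')$, where $x'$ runs over the whole translate. This gives $H(X|Y)\leq E[\ln\theta(Z)-\ln\Delta-\ln\varphi(Z)]=\rho$.

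$P_4$: Jacobi's triple product reads $\theta(y)=\prod_{j\geq1}(1-q^{2j})|1+q^{2j-1}e^{iKy}|^2$. Hence $\min\theta=\theta(\Delta/2)\geq1-2q$. Expanding the logarithm of the product and using Parseval's identity gives
\begin{equation}\label{eq:series}
g=\sum_{j\geq1}\ln(1-q^{2j})+2\sum_{n\geq1}\frac{(-1)^{n+1}q^{n^2+n}}{n(1-q^{2n})},\qquad
\lambda=2K^2\sum_{n\geq1}\frac{(-1)^{n+1}n\,q^{n^2+n}}{1-q^{2n}}.
\end{equation}
For $q\leq e^{-2.25}<0.1054$, both alternating series have decreasing terms. This gives $g\leq-q^2+2q^2/(1-q^2)\leq1.023q^2$ and the bounds on $\lambda$. Next, $\rho=\frac12\ln(eK^2/2\pi)+g$ is less than $0.345$ at $K^2=4.5$, and at most $K^2/9$ for $K^2\geq4.5$. The numerical bounds follow because $K^2e^{-K^2}$ and $K^4e^{-K^2}$ decrease on this range.

\subsection{Proof of Lemma~\ref{lem:maj}}
By scaling, assume that $\Delta=1$ and $G(x)=e^{-\alpha x^2}$. For $x\notin\Z$, write $\overline G-G=(\sin(\pi x)/\pi)^2R$, where
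\[
R(\alpha,x)=\sum_{n\in\Z}e^{-\alpha n^2}\Big(\frac1{(x-n)^2}-\frac{2\alpha n}{x-n}\Big)-\frac{\pi^2e^{-\alpha x^2}}{\sin^2\pi x}.
\]
As $\alpha\to0$, $R\to0$. Indeed, $\sum(x-n)^{-2}=\pi^2/\sin^2\pi x$, and the terms containing $2\alpha n$ sum to $O(\sqrt\alpha)$ after pairing $n$ with $-n$. Termwise differentiation and Poisson summation give
\[
\frac{\partial R}{\partial\alpha}+x^2R=\sum_{n\in\Z}(1-2\alpha n^2)e^{-\alpha n^2}=\frac{2\pi^{5/2}}{\alpha^{3/2}}\sum_{n\in\Z}n^2e^{-\pi^2n^2/\alpha}=:\chi(\alpha).
\]
Thus $R=\int_0^\alpha\chi(s)e^{-x^2(\alpha-s)}ds$, which is positive and $O(x^{-2})$. Each term of the last series for $\chi$ is nondecreasing on $(0,2\pi^2/3]$. On that range $x^2R<\chi(\alpha)$, which is \eqref{eq:upper}. At the integers $\overline G=G$, and the equality cases follow.

Finally, on $(0,K)$ the Fourier transforms of $\sinc^2x$ and $x\sinc^2x$ are $1-k/K$ and $-i/K$, and both vanish for $|k|>K$. By Poisson summation, the transform of $\overline G$ on $(0,K)$ is $\sum_j\big(1-k/K+(k+jK)/K\big)\widehat G(k+jK)$. This is \eqref{eq:ft}.

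\section{Proof of Theorem~\ref{thm:circle}}\label{app:circle}
It suffices to treat finite supports. If the support is infinite, merge all but finitely many atoms into the first one. This lowers $H(X)$, and the output densities converge uniformly as more atoms are kept.

Fix $\Delta\leq\Delta_*$. For a measure $\mu=\sum_ip_i\delta_{x_i}$ on $\T$ with finitely many distinct atoms of positive mass, write
\[
f=\varphi*\mu,\qquad t_i=p_i/\Delta,\qquad[\xi(t)]=\frac1L\sum_ip_i\,\xi(t_i),\qquad m=[1].
\]
With $\eta(u)=u\ln u-u+1$, define
\begin{equation}
F(\mu)=\av{\eta(f)}-\lambda[\ln t]-g-(g-\lambda)(m-1).
\end{equation}
If $\mu$ is $L$ times the law of $X$, then $m=1$, $\av{\eta(f)}=\ln L-h(Y)$, and $[\ln t]=\ln(L/\Delta)-H(X)$. In that case $F(\mu)$ is the difference between the two sides of \eqref{eq:circle}. We show that $F(\mu)\geq0$ for every $\mu$.

\subsection{Reduction to a Bounded Output Density}
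\begin{lemma}\label{lem:peak}
If $\mu\neq0$ and $w=\varphi*\ln f$, then $\max\ln f\leq\frac12+\max_iw(x_i)$.
\end{lemma}
\begin{proof}
Translate so that $f$ is largest at $0$, and view $\mu$ as periodic on $\R$. Let $V=x_j$ with probability $p_j\varphi(x_j)/f(0)$. Then $f(y)=f(0)e^{-y^2/2}E[e^{yV}]$, and $f'(0)=0$ gives $E[V]=0$. Let $x$ be an atom nearest to $0$. On $|v|\geq|x|$, the convex function $v\mapsto e^{yv}$ lies above the line through its values at $\pm x$ (its tangent if $x=0$). Hence $E[e^{yV}]\geq\cosh(xy)$, and
\[
w(x)\geq\ln f(0)-\tfrac12+\big(E[\ln\cosh(x(x+Z))]-\tfrac12x^2\big).
\]
The term in parentheses is the relative entropy of $\frac12\varphi(\cdot-x)+\frac12\varphi(\cdot+x)$ with respect to $\varphi$, so it is nonnegative.
\end{proof}

Given $\mu$, let $\tilde\mu=\sum_i\tilde p_i\delta_{x_i}$ minimize $F(\tilde\mu)-0.01\tilde m$ over the compact set $0\leq\tilde p_i\leq p_i$. Tildes denote quantities that belong to $\tilde\mu$. Then
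\begin{equation}\label{eq:clip}
F(\mu)\geq F(\tilde\mu)+0.01(m-\tilde m).
\end{equation}
If $\tilde p_i>0$, the derivative of the objective in $\tilde p_i$ is at most zero. That is,
\[
\tilde w(x_i)\leq g+0.01+\lambda\ln\tilde t_i.
\]
On the other hand, $\tilde f\geq\tilde p_i\varphi(\cdot-x_i)$ gives $\tilde w(x_i)\geq\ln\tilde p_i-h(Z)=\ln\tilde t_i+g-\rho$. Eliminating $\ln\tilde t_i$ and using $P_4$, we get
\[
\tilde w(x_i)\leq g+\frac{0.01+\lambda\rho}{1-\lambda}<0.08.
\]
By Lemma~\ref{lem:peak}, $\tilde f\leq e^{0.58}<1.8$. This also holds if $\tilde\mu=0$. In view of \eqref{eq:clip}, it remains to bound $F$ for measures with $f\leq1.8$.

\subsection{Splitting the Entropy}
Put
\[
c=1+4.54q\leq1.4786,\qquad\beta=\frac{1.8-c}{1.8+2c}.
\]
The range of $\theta$ lies in $[1-2q,c]$. Let $\Phi(u)=\eta(u)-(u-1)^2/(2c)$ on this interval, and continue $\Phi$ by its tangent lines on both sides. Since $\eta''(u)=1/u$, the function $\Phi$ is convex, $C^1$ and Lipschitz. We claim that
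\begin{equation}\label{eq:split}
\eta(u)\geq\Phi(u)+\frac{(u-1)^2-\beta(u-c)_+^2}{2c},\qquad0\leq u\leq1.8.
\end{equation}
For $u\leq c$, this follows from the convexity of $\eta(u)-(u-1)^2/(2c)$ on $[0,c]$. For $u=c(1+x)>c$, the standard inequality $(1+x)\ln(1+x)-x\geq3x^2/(6+2x)$ gives
\[
\eta(u)-\frac{(u-1)^2}{2c}-\Phi(u)=c\Big((1+x)\ln(1+x)-x-\frac{x^2}2\Big)\geq-\frac{(u-c)^2}{2c}\cdot\frac{u-c}{u+2c},
\]
and the last fraction is at most $\beta$.

We will need the constants
\begin{gather}
\lambda_0=\av{\theta'^2},\qquad\lambda_2=\lambda_0/c,\qquad\lambda_1=\av{\Phi''(\theta)\theta'^2}=\lambda-\lambda_2,\nonumber\\
b=\av{\theta\,\Phi'(\theta)}=g-\frac{\av{\theta^2}-1}{c},\qquad\tau=b-\Phi'(1-2q).\label{eq:consts}
\end{gather}
Both $\lambda_1$ and $\tau$ are positive.

\subsection{The Convex Remainder}
\begin{lemma}[A given number of points]\label{lem:card}
Let $\Psi$ be convex on $(0,\infty)$. If $\mu\neq0$ has at most $N$ atoms, then $\av{\Psi(f)}\geq\av{\Psi(m\,\theta_{L/N})}$.
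\end{lemma}
\begin{proof}
For fixed $m$ and $L$, all the functions $f$ take values in one compact subinterval of $(0,\infty)$. By uniform approximation, we may assume that $\Psi$ is smooth with $\Psi''>0$. By compactness, $\av{\Psi(f)}$ has a minimizer $\mu$ among the measures of mass $mL$ with at most $N$ atoms. Let $n\leq N$ be its number of atoms, and put $w=\varphi*\Psi'(f)$.

Varying the positions and masses shows that $w'(x_i)=0$ and that $w(x_i)$ has the same value $w_0$ for all $i$. As $w_0$ is an average of $\Psi'(f)$, we have $w_0=\Psi'(u_0)$ for some $u_0>0$. The function $\Psi'(f)-w_0$ has the sign of $\varphi*(\mu-u_0\,dx)$. Two applications of the variation-diminishing theorem show that $w-w_0$ has at most $2n$ zeros. It therefore has a zero of order exactly two at each atom, and one strict sign everywhere else.

Let $d$ be the smallest gap between neighboring atoms. For $0<s<d$, the function $w-w(\cdot-s)$ alternates strictly in sign at the $2n$ points $x_1<x_1+s<x_2<\cdots<x_n+s$. So it has at least $2n$ zeros. These functions are entire and depend continuously on $s$. By Hurwitz's theorem, $w-w(\cdot-d)$ either vanishes identically or has at least $2n$ zeros, counted with multiplicity.

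Let $\mu_d$ be $\mu$ shifted by $d$. The two measures share an atom position, so $\mu-\mu_d$ is supported on at most $2n-1$ points and has at most $2n-2$ sign changes. Also, $\Psi'(f)-\Psi'(f(\cdot-d))$ has the sign of $\varphi*(\mu-\mu_d)$. If $\mu\neq\mu_d$, two more applications of the theorem give $w-w(\cdot-d)$ at most $2n-2$ zeros, which is a contradiction. Hence $\mu=\mu_d$, and $f$ is a translate of $m\,\theta_{L/n}$. By $P_1$, $\av{\Psi(m\,\theta_{L/n})}\geq\av{\Psi(m\,\theta_{L/N})}$.
\end{proof}

The continuous function $\mathcal E(m,n)=\av{\Phi(m\,\theta_{1/n})}$ is convex on $(0,\infty)^2$. To see this, cut $\T$ into arcs of lengths $sL$ and $(1-s)L$. On the $j$th arc, place atoms of mass $m_j/n_j$ at spacing $1/n_j$. As $L\to\infty$, the mass per unit length, the number of atoms per unit length, and $\av{\Phi(f)}$ tend to the corresponding convex combinations of $m_j$, $n_j$, and $\mathcal E(m_j,n_j)$. The two junctions contribute only $O(1/L)$. Lemma~\ref{lem:card} now gives convexity.

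By $P_1$, the gradient of $\mathcal E$ at $(1,1/\Delta)$ is $(b,-\lambda_1\Delta)$. Hence every $\mu$ with $N$ atoms satisfies
\begin{equation}\label{eq:tangent}
\av{\Phi(f)}\geq\av{\Phi(\theta)}+b(m-1)+\lambda_1-\lambda_1\Delta N/L.
\end{equation}
The case $\mu=0$ follows by letting $m\to0$ and then $n\to0$ in the tangent inequality for $\mathcal E$.

Apply \eqref{eq:tangent} only to the part of $\mu$ that consists of the atoms with $\tau p_i>\lambda_1\Delta$. Since $\Phi'\geq b-\tau$ everywhere, restoring any other atom changes $\av{\Phi(f)}$ by at least $(b-\tau)p_i/L$. We obtain
\begin{equation}\label{eq:convexpart}
\av{\Phi(f)}\geq\av{\Phi(\theta)}+b(m-1)+\lambda_1-\big[\min\{\lambda_1/t,\tau\}\big].
\end{equation}

\subsection{The Quadratic Part}
Let $\Gamma=\varphi*\varphi$, so that $\widehat\Gamma(k)=e^{-k^2}$. Lemma~\ref{lem:maj} applies with $\alpha=\Delta^2/4<2\pi^2/3$. By Poisson summation, the sum in \eqref{eq:upper} equals $2\lambda_0/\Delta$. Define
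\[
\Gamma_2(x)=\overline\Gamma(x)-\frac{2\lambda_0}{\Delta}\sinc^2(x/\Delta),\qquad\Gamma_1=\Gamma-\Gamma_2.
\]
Then $\Gamma_1\geq0$, its zero set is $\Delta\Z\setminus\{0\}$, and $\Gamma_1(0)=2\lambda_0/\Delta$. The transform of $\Gamma_2$ is supported on $[-K,K]$. By \eqref{eq:ft}, $\widehat\Gamma_2(0)=\av{\theta^2}-2\lambda_0$, and for $0\leq v\leq K$,
\begin{equation}\label{eq:G2}
\widehat\Gamma_2(K-v)=\sum_{n\geq1}2ne^{-n^2K^2}\big(e^{-v^2}\sinh(2nKv)-2nKv\big).
\end{equation}
Every term is nonnegative. Indeed, $\ln\frac{\sinh(2nKv)}{2nKv}-v^2$ is concave in $v^2$ by the product formula for $\sinh$. It vanishes at $v=0$, and it is positive at $v=K$ because $K^2\geq4.5$.

Let $\nu_k$, $k\in(2\pi/L)\Z$, be the Fourier coefficients of $\mu-dx$, normalized so that $\nu_0=m-1$. Define the nonnegative quantities
\[
S_1=\frac1L\sum_i\sum_{j\neq i}p_ip_j\Gamma_1(x_i-x_j),\qquad S_2=\sum_k\widehat\Gamma_2(k)|\nu_k|^2.
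\]
Here $i$ runs over one period and $j$ over all atoms of the periodic measure. We have $\av{f^2}=\frac1L\sum_{i,j}p_ip_j\Gamma(x_i-x_j)$. The $\Gamma_1$ part of this sum is $2\lambda_0[t]+S_1$. By Poisson summation, the $\Gamma_2$ part is $\widehat\Gamma_2(0)(2m-1)+S_2$. Therefore
\begin{equation}\label{eq:quad}
\av{(f-1)^2}=\av{\theta^2}-1+2\lambda_0\big([t]-1\big)+2\big(\av{\theta^2}-1-2\lambda_0\big)(m-1)+S_1+S_2.
\end{equation}

Next we show that $S_2$ absorbs the negative term in \eqref{eq:split}, i.e.,
\begin{equation}\label{eq:absorb}
\beta\av{(f-c)_+^2}\leq S_2.
\end{equation}
Let $K_1=\sqrt{K^2-1.6}$ and $q_1=e^{-K_1^2/2}=e^{0.8}q\leq0.2346$. Let $\overline\varphi$ be the majorant of $\varphi$ with spacing $2\pi/K_1$. Drop the negative terms on the left of \eqref{eq:ft}. For $0\leq k\leq K_1$, the transform of $\overline\varphi$ then lies between $0$ and
\[
e^{-k^2/2}\big(1+2q_1+3q_1^4+4q_1^9+\cdots\big)\leq ce^{-k^2/2}.
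\]
In particular, $f\leq\overline\varphi*\mu\leq c+\overline\varphi*(\mu-dx)$. By Parseval's identity,
\begin{equation}\label{eq:excess}
\av{(f-c)_+^2}\leq c^2\sum_{|k|\leq K_1}e^{-k^2}|\nu_k|^2.
\end{equation}

For $0\leq k\leq K_1$, put $z=K^2-k^2\geq1.6$ and $y=4K(K-k)=4z/(1+\sqrt{1-z/K^2})$. The first term of \eqref{eq:G2} gives
\[
e^{k^2}\widehat\Gamma_2(k)\geq1-e^{-y}-ye^{-z}.
\]
The right side decreases in $y$ for $y\geq z$. We have $2z\leq y\leq\kappa z$, with $\kappa=2.3$ for $z\in[1.6,2]$, $\kappa=2.54$ for $z\in[2,3]$, and $\kappa=4$ for $z\geq3$. The function $1-e^{-\kappa z}-\kappa ze^{-z}$ increases for $z\geq1$. At the left endpoints of the three ranges, it exceeds $0.231$, $0.30$ and $0.40$. Thus $\widehat\Gamma_2(k)\geq0.23e^{-k^2}$ for $|k|\leq K_1$. Finally,
\[
\beta c^2=\frac{c^2(1.8-c)}{1.8+2c}\leq\frac{0.864}{3.8}<0.23,
\]
so \eqref{eq:excess} implies \eqref{eq:absorb}.

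\subsection{Combining the Bounds}
If $f\leq1.8$, then
\begin{align}
\av{\eta(f)}&\geq\av{\Phi(f)}+\frac{\av{(f-1)^2}-S_2}{2c}\label{eq:c1}\\
&\geq g+(g-2\lambda_2)(m-1)+\lambda_1-\lambda_2+\big[\lambda_2t-\min\{\lambda_1/t,\tau\}\big]+\frac{S_1}{2c},\label{eq:c2}
\end{align}
where:
\begin{itemize}
\item[\eqref{eq:c1}] combines \eqref{eq:split} and \eqref{eq:absorb};
\item[\eqref{eq:c2}] uses \eqref{eq:convexpart}, \eqref{eq:quad}, the value of $b$ in \eqref{eq:consts}, and $\av{\Phi(\theta)}+(\av{\theta^2}-1)/(2c)=g$.
\end{itemize}
Put $\varepsilon=\lambda_1/\lambda$ and $T=\tau/\lambda$. Since $\lambda-2\lambda_2=\lambda_1-\lambda_2$ and $m=[1]$, \eqref{eq:c2} becomes
\begin{equation}\label{eq:FD}
F(\mu)\geq\lambda[D(t)]+\frac{S_1}{2c},\qquad D(t)=t-1-\ln t+\varepsilon(2-t)-\min\{\varepsilon/t,T\}.
\end{equation}

It remains to show that $D\geq0$. From $\lambda_0\geq2K^2q^2$ and $P_4$,
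\[
\varepsilon\leq1-\frac{1-q^2}{c}<0.332<\frac13.
\]
Next, $\av{\theta^2}\geq1+2q^2$, and
\[
-\ln(1-2q)\leq2q+2q^2+\frac{8q^3}{3(1-2q)}\leq2q+2.357q^2.
\]
Hence
\[
\tau=g-\ln(1-2q)-\frac{\av{\theta^2}-1+2q}{c}\leq1.38q^2+\frac{9.08q^2(1+q)}{c}.
\]
The product $cK^2=K^2(1+4.54e^{-K^2/2})$ increases for $K^2\geq4.5$, so it is at least $6.65$. Dividing by $\lambda\geq2K^2q^2$ gives
\[
T\leq\frac{0.69}{4.5}+\frac{4.54\times1.1054}{6.65}<0.91.
\]
Now let
\[
\omega(t)=\frac{t-1-\ln t}{(1-t)^2}=\int_0^1\frac{s\,ds}{1-s+st}.
\]
The function $\omega$ decreases, and $t\omega(t)$ increases. At $t=1/e$, their values exceed $0.92$ and $0.338$, respectively. There are two cases.
\begin{itemize}
\item For all $t$, $D(t)\geq(1-t)^2(\omega(t)-\varepsilon/t)$. This is positive for $t\geq1/e$ with $t\neq1$. It is also positive for $t<1/e$ if $\varepsilon/t\leq T$.
\item If $t<1/e$ and $\varepsilon>Tt$, then $\varepsilon(2-t)-T\geq-T(1-t)^2$. Hence $D(t)\geq(1-t)^2(\omega(t)-T)>0$.
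\end{itemize}
So $D\geq0$, and $D(t)>0$ for $t\neq1$. Applying \eqref{eq:FD} to $\tilde\mu$ and using \eqref{eq:clip}, we find that for every $\mu$,
\begin{equation}\label{eq:stab}
F(\mu)\geq0.01(m-\tilde m)+\frac\lambda L\sum_i\tilde p_iD(\tilde t_i)+\frac{\tilde S_1}{2c}\geq0.
\end{equation}
This proves \eqref{eq:circle}.

If $m=1$ and $F(\mu)=0$, then \eqref{eq:stab} forces $\tilde\mu=\mu$, every mass to equal $\Delta$, and all differences of atoms to lie in $\Delta\Z$. There are then $L/\Delta$ atoms, and they are equispaced. Conversely, such a measure has $f$ equal to a translate of $\theta$, and $F(\mu)=0$.

\section{Proofs of Theorems~\ref{thm:gap},~\ref{thm:sign},~\ref{thm:rigid}, and~\ref{thm:small}}\label{app:line}
\subsection{Proof of Theorem~\ref{thm:gap}}
\emph{Converse.} We cut the line into windows of length $L$ with a random offset. Let $U$ be uniform on $[0,L)$ and independent of $(X,Z)$. Put
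\[
W=\lfloor(X+U)/L\rfloor,\qquad J=\lfloor(Y+U)/L\rfloor-W.
\]
The window center $LW-U+L/2$ determines $(U,W)$ and has differential entropy $\ln L+H(W|U)$. It equals $X$ plus an independent variable that is uniform on $(-L/2,L/2]$. Hence
\begin{equation}\label{eq:window}
H(W|U)+\ln L\leq h(Z)+\tfrac12\ln(P+L^2/12).
\end{equation}
Moreover,
\begin{align}
H(X)&=H(W|U)+H(X|U,W),\label{eq:HX}\\
h(Y)&\leq H(W|U)+H(J)+h(Y\bmod L\mid U,W).\label{eq:hY}
\end{align}
Inequality \eqref{eq:hY} holds because, given $(U,W,J)$, the output lies in a known interval of length $L$. Since $E|J|=E|Z|/L\leq1/L$, comparison with the law proportional to $L^{-|j|}$ gives $H(J)=O(L^{-1}\ln L)$ for $L\geq2$.

Given $(U,W)$, reduction modulo $L$ is injective on the values of $X$, and $Z$ is still independent of $X$. Apply Theorem~\ref{thm:circle} to the conditional law. Let $F_{U,W}\geq0$ be the difference between the two sides of \eqref{eq:circle}. Then \eqref{eq:HX} and \eqref{eq:hY} give
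\[
h(Y)-\lambda H(X)\leq(1-\lambda)\big(H(W|U)+\ln L\big)+\lambda\ln\Delta-g+H(J)-E[F_{U,W}].
\]
Choose $L=P^{1/3}$ and use \eqref{eq:window}. Substituting $h(Y)=I(X;Y)+h(Z)$, $H(X)=I(X;Y)+H(X|Y)$ and \eqref{eq:rho}, we get
\begin{equation}\label{eq:lineF}
(1-\lambda)\big(I(X;Y)-C(P)+g\big)\leq\lambda\big(H(X|Y)-\rho\big)-E[F_{U,W}]+O\big(P^{-1/3}\ln P\big).
\end{equation}
This proves \eqref{eq:line}. The choice $\Delta=\Delta_r$ gives the converse.

\emph{Achievability.} Fix any $\Delta>0$ and let $P$ be large. Round a centered Gaussian of standard deviation $\sqrt P-\Delta$ to the nearest point of $\Delta(\Z+\frac12)$. The result has power less than $P$ and entropy at least $h(Z)+\ln(\sqrt P-\Delta)-\ln\Delta$. Clip it to the $M$ innermost points, where $M$ is a large power of two. Clipping does not increase the power, and the loss of entropy vanishes as $M\to\infty$.

Replace the clipped law by the MB law $p(x)\propto e^{-\zeta x^2}$ on the same points with the same power. This does not lower the entropy, and $\zeta>0$ for large $M$. By $P_3$, the resulting input satisfies $E[X^2]<P$, $H(X|Y)\leq\rho(\Delta)$, and
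\begin{equation}\label{eq:ach}
I(X;Y)\geq H(X)-\rho(\Delta)\geq C(P)-g(\Delta)-o(1).
\end{equation}
Taking $\Delta=\Delta_r$ completes the proof.

\subsection{Proof of Theorem~\ref{thm:sign}}
The two reductions below hold for all $0\leq\gamma<1$.

\emph{Converse.} Consider an admissible sequence of sign-codes with rates $R_n$. Let $\bar X$ be the transmitted symbol at a uniformly chosen position. Let $X=S\bar A$, where $S$ is an independent uniform sign. The law of $X$ is the average of the laws of $\bar X$ and $-\bar X$. It has finite support and power at most $P$. Fano's inequality and the concavity of mutual information give $R_n\leq I(X;Y)+o(1)$. Since the rate loss vanishes,
\[
H(X|Y)\leq H(\bar A)+\ln2-R_n+o(1)\leq(1-\gamma)\ln2+o(1).
\]
Consequently,
\begin{equation}\label{eq:reduce}
C_\gamma(P)\leq C(P,r')\qquad\text{for every }r'>r.
\end{equation}
For $\gamma\leq\frac12$, apply Theorem~\ref{thm:gap} and let $r'\downarrow r$.

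\emph{Achievability.} Take the input of \eqref{eq:ach} with $\Delta>\Delta_r$, and put $A=|X|$. Since $H(X|Y)<r$, we can choose $\gamma'\in(\gamma,1)$ so that $H(A)+\gamma'\ln2$ is less than, and arbitrarily close to, $I(X;Y)$. The inequality persists after a sufficiently fine quantization of $Y$.

By~\cite[Thm.~2]{GAW}, for a discrete memoryless channel with ASK input and uniform signs, any such rate is achieved by sign-coding with a fraction $\gamma'$ of information signs and symbol-metric decoding. For any small $\epsilon>0$ and large $n$, the shaper constructed there uses at least $e^{n(H(A)-2\epsilon)}$ amplitude sequences, all of them weakly $\epsilon$-typical.

Two conditions remain to be checked. Because $\ln p(a)$ is affine in $a^2$, typical sequences have power at most $E[A^2]+\epsilon/\zeta$, which is less than $P$ for small $\epsilon$. Typicality also gives $H(\bar A)\leq-E[\ln p(\bar A)]\leq H(A)+\epsilon$, so the rate loss is at most $3\epsilon$. Letting $\epsilon\to0$ slowly with $n$ shows that $C_\gamma(P)\geq I(X;Y)$. Now let $P\to\infty$ and then $\Delta\downarrow\Delta_r$.

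\subsection{Proof of Theorem~\ref{thm:rigid}}
Take $\Delta=\Delta_r$. By \eqref{eq:lineF}, $E[F_{U,W}]\to0$. The probability that $X_P$ lies within a fixed distance of a window boundary also tends to zero. It therefore suffices to prove the assertion for any sequence of measures $\mu$ on circles $\T$ with $m=1$ and $F(\mu)\to0$, where the atom $x_i$ is chosen with probability $p_i/L$.

All three terms in \eqref{eq:stab} tend to zero. The function $D$ is bounded away from zero outside each neighborhood of $1$. Hence there is a sequence $\epsilon\to0$ with the following property. If an atom is called \emph{regular} when $p_i$ and $\tilde p_i$ are both within $\epsilon$ of $\Delta$, then the other atoms have total mass $o(L)$.

Fix an integer $\ell\geq2$ and put $R=\ell\Delta$. Since $\tilde f<1.8$, an interval of length $4R$ contains a bounded number of regular atoms. Counting pairs then gives two facts.
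\begin{itemize}
\item The mass of the irregular atoms within distance $R$ of the chosen atom tends to zero in probability.
\item With probability tending to one, the regular atoms within distance $R$ of $x_i$ lie within $o(1)$ of distinct points of $x_i+\Delta\Z$. This uses $\tilde S_1\to0$, and the fact that $\Gamma_1$ is continuous and positive outside $\Delta\Z\setminus\{0\}$.
\end{itemize}

It remains to exclude vacant points. The function $\Lambda(x)=(1-|x|/R)_+$ has a nonnegative Fourier transform, and $\int\Lambda=R=\Delta\sum_j\Lambda(j\Delta)$. Thus
\[
\frac1L\sum_{i\text{ regular}}p_i\sum_{j\text{ regular}}p_j\Lambda(x_i-x_j)\geq R-o(1).
\]
The inner sum is bounded. On the event described in the second fact, it is at most $R+o(1)$, and it is at most $R-\Delta/\ell+o(1)$ if some point $x_i+j\Delta$ with $|j|<\ell$ is vacant. The probability of a vacancy therefore tends to zero. Since $\ell$ is arbitrary, the theorem follows.

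\subsection{Proof of Theorem~\ref{thm:small}}
The bound $g(\Delta_r)$ is \eqref{eq:ach}, which holds for every spacing. By \eqref{eq:rho}, $g(\Delta_r)=\ln\Delta_r-h(Z)+r$. By $P_2$, $\Delta_r^2\leq(8+o(1))\ln(1/r)$ as $r\to0$. This gives the upper bound in \eqref{eq:loglog}.

For the lower bound, we use windows of a fixed length $L$ and the contraction of information for bounded inputs, as in~\cite[Sec.~3]{CPW}. For every $x$ in a window with center $x_0$, $\varphi(y-x)\geq\varphi(|y-x_0|+L/2)$. The right side has integral $\pi_L=\Pr\{|Z|>L/2\}$. Given the window, the output can therefore be generated so that, with probability $\pi_L$, it is independent of $X$. Hence
\[
r\geq H(X|Y,U,W)\geq\pi_LH(X|U,W).
\]
Combine this with $I(X;Y)\leq H(X)$, \eqref{eq:window} and \eqref{eq:HX} to obtain
\[
\liminf_{P\to\infty}\big(C(P)-C(P,r)\big)\geq\ln L-h(Z)-r/\pi_L.
\]
For $L^2=8(1-\epsilon)\ln(1/r)$, we have $r/\pi_L\to0$ as $r\to0$. Letting $\epsilon\downarrow0$ gives the lower bound in \eqref{eq:loglog}. For $C_\gamma(P)$, use the achievability part of the proof of Theorem~\ref{thm:sign}, together with \eqref{eq:reduce} at $r'=2r$.

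\end{document}
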